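# The Limits of Sharing Matrix-Vector Products Among Hot-Started Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson, Kirches, and Wächter solve a sequence of quadratic programs (QPs) by hot-starting a solver for one reference QP, using the new matrices only in matrix-vector products. We determine how much can be gained by sharing $q$ products among $N$ QPs with common matrices.

For equality-constrained QPs whose refinement iteration contracts by $\delta<1$ in the Euclidean norm, we find the best possible worst-case error over all dimensions exactly, for both deterministic and randomized methods. It is a water-filling formula in the singular values of the reference solutions. If only the Hessian changes and the constraints are homogeneous, the same formula with the Chebyshev factor is exact for deterministic methods once there are $3N+2q$ degrees of freedom. Randomization then gains at most a factor $\sqrt2$ as the dimension grows. In particular, $N$ QPs with orthonormal reference solutions cost a deterministic method $N$ times as much as one, apart from rounding.

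With bound constraints and a globally contracting iteration, we attain the error $O(\delta^{1+q/N})$ for every $q\ge N$. This is optimal up to a factor polynomial in $N$ and $q$, even when the vector data lie on a line.

**Keywords:** quadratic programming – hot starts – iterative refinement – multiple right-hand sides – lower bounds – matrix-vector complexity

## 1 Introduction

This paper studies the cost of solving $N$ quadratic programs

$$\min_{d\in\mathbb R^n}\ \tfrac12d^TWd+g_k^Td\quad\text{s.t.}\quad Ad+c_k=0,\quad d\ge\ell_k\qquad(k=1,\dots,N).\tag{1}$$

Here $W$ is positive definite, $A\in\mathbb R^{m\times n}$ has full row rank, and entries of $\ell_k$ may be $-\infty$. A solver is available for the reference QP

$$\min_{d\in\mathbb R^n}\ \tfrac12d^T\widetilde Wd+\widetilde g^Td\quad\text{s.t.}\quad\widetilde Ad+\widetilde c=0,\quad d\ge\widetilde\ell,\tag{2}$$

whose matrices have the same properties and whose vector data can be changed cheaply by a hot start. Johnson, Kirches, and Wächter [10] solve each problem (1) by iterative refinement, optionally accelerated by a Krylov method. An iteration takes one hot start and one product with each of $W$, $A$, and $A^T$. The number of products is a principal measure of cost in their experiments.

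Their method does not reuse the products computed for one QP when it solves another. We ask how far any form of reuse could improve it. Common matrices are the setting most favorable to reuse, and lower bounds for this setting remain valid when the matrices may vary with $k$.

Suppose first that there are no bounds and that refinement contracts by $\delta\in(0,1)$ in the Euclidean norm. Solve (2) with each of the $N$ sets of vector data. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix of primal-dual solutions, continued by zeros. Define

$$\Omega^2=\min\Big\{\sum_i\sigma_i^2\rho^{2s_i}\ :\ s_i\ge0,\ \ s_1+\dots+s_q=q,\ \ s_i=0\text{ for }i>q\Big\},\qquad E_*=\frac{\delta}{1-\delta^2}\,\Omega.\tag{3}$$

Our results are the following.

- With $\rho=\delta$, the number $E_*$ is exactly the smallest error that $q$ products can guarantee over all dimensions, even with randomization (Theorem 1).
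- If $A=\widetilde A$, $c_k=0$, and $W$ has relative distance at most $\delta$ from $\widetilde W$, the formula holds in the $\widetilde W$-norm with $\rho=\delta/(1+\sqrt{1-\delta^2})$. It is exact for deterministic methods when $n-m\ge3N+2q$ (Theorem 2).
- With bounds and global contraction, the worst-case error for $q\ge N$ is $\delta^{1+q/N}$ up to a factor polynomial in $N$ and $q$. The lower bound persists for collinear data, for which the exponent without bounds would be $1+q/2$ (Theorem 3).

The numbers $s_i$ in (3) act as iteration counts, but they need not be integers. For example, three products can bring two QPs to accuracy $O(\delta^{5/2})$. Separate treatment leaves one of them with a worst-case error of order $\delta^2$.

### 1.1 Motivation and Earlier Work

QPs with common matrices arise in strong branching and diving for mixed-integer QPs, and in predictive control when a linearization is kept for several samples. For linear systems, block methods [13], block methods that deflate small singular values [14], and subspace recycling [17] all aim to share work among right-hand sides. Adding them to the method of [10] is a natural next step. Our results give the worst-case limit for all such additions.

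The case $N=1$ has a long history, and we do not claim it as new. The optimality of Krylov methods among deterministic methods was studied by Traub and Woźniakowski [19], Chou [5], and Nemirovsky [12]. For a single symmetric system, (3) is the classical error of best polynomial approximation to $1/(1-\delta t)$ on $[-1,1]$; see [1].

For randomized methods and positive definite systems with condition number $\kappa$, Braverman et al. [2] proved a lower bound of order $\sqrt\kappa$ up to logarithms. Dereziński, Epperly, and Meyer [7] raised it to about $\frac14\sqrt\kappa\log(1/\varepsilon)$; see [3, 15] for further recent work. Theorem 2 gives $(1-o(1))N\log(1/\varepsilon)/\log(1/\rho)$ as $\varepsilon\to0$, which is about $\frac12N\sqrt\kappa\log(1/\varepsilon)$ for large $\kappa$.

The closest bound known to us that grows with the number of requested vectors is that of Simchowitz, El Alaoui, and Recht [16] for leading eigenspaces. We know of no earlier result that multiplies the bound for one linear system by $N$, or that gives the exact value for $N>1$.

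Several of our tools are borrowed. We use resisting oracles as in [12], random rotations as in [4, 7], and extensions of symmetric contractions in the spirit of Krein [11]. The computations in Proposition 1 and Lemma 2 are finite-dimensional forms of facts about characteristic functions of contractions [18]. The minimization in (3) is the reverse water-filling of rate-distortion theory [6], restricted to $q$ components.

**Structure of the Article.** Section 2 fixes the cost model. Section 3 proves upper and lower bounds for linear systems. These are applied to equality-constrained QPs in Section 4, and Section 5 treats bounds. Section 6 lists limitations.

**Notation.** Unless indicated otherwise, $\|\cdot\|$ is the Euclidean or Hilbert space norm, or the induced operator norm. The Frobenius norm is $\|\cdot\|_F$. We write $e_i$ for coordinate vectors, $x^{(i)}$ for components, and $x_+$ for the positive part.

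## 2 Hot Starts and Products

### 2.1 The Refinement Map

Write $z=(d,\lambda)$ for a primal-dual pair and $z_k=(d_k,\lambda_k)$ for the solution of (1). Let

$$K=\begin{bmatrix}W&A^T\\A&0\end{bmatrix},\qquad\widetilde K=\begin{bmatrix}\widetilde W&\widetilde A^T\\\widetilde A&0\end{bmatrix}.$$

Define $\Psi_k(z)$ as the primal-dual solution of (2) with $(\widetilde g,\widetilde c)=(g_k,c_k)+(K-\widetilde K)z$ and $\widetilde\ell=\ell_k$. Algorithm 1 of [10] iterates this map, and $z_k$ is a fixed point.

The *reference solution* $\widetilde z_k=(\widetilde d_k,\widetilde\lambda_k)=\Psi_k(0)$ needs no product. Nor does $\Psi_k(z)$ need a new product when $z$ is a linear combination of vectors already multiplied by $K$. Without bounds,

$$\Psi_k(z)=\widetilde z_k+(I-\widetilde K^{-1}K)z.\tag{4}$$

### 2.2 Methods with a Budget

A *method with budget $q$* knows the reference matrices, all vector data, and $\delta$. It may multiply at most $q$ vectors by each of $W$, $A$, and $A^T$, adaptively and in any order. All other computation is free, including hot starts. Its queries and outputs need not lie in any particular subspace. For a randomized method, "error" means the root mean square error over its random choices.

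We assume $\sigma_1>0$. For $q\ge1$, the optimality conditions of the convex problem (3) give a level $\theta>0$ such that

$$\rho^{s_i}=\min\{1,\theta/\sigma_i\}\qquad(i\le q),\tag{5}$$

where $\theta/0=\infty$. The inequality of arithmetic and geometric means gives

$$\Omega^2\ge N\,(\sigma_1\cdots\sigma_N\,\rho^q)^{2/N}.\tag{6}$$

Equality holds if $\sigma_1=\dots=\sigma_N$ and $q\ge N$.

## 3 Systems of Linear Equations

In this section the task is to approximate $(I-\delta G)^{-1}B$ in the Frobenius norm. The matrix $B\in\mathbb R^{p\times N}$ is known and has singular values $\sigma_i$. The matrix $G$ is unknown, with $\|G\|\le1$. We treat two cases together.

- In the *general case*, $\rho=\delta$. A method may use $q$ products with $G$ and $q$ with $G^T$.
- In the *symmetric case*, $G=G^T$ and $\rho=\delta/(1+\sqrt{1-\delta^2})$, so that $\delta=2\rho/(1+\rho^2)$. A method may use $q$ products in total.

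Multiplication on the right by an orthogonal matrix preserves the error. We therefore assume $B=[\sigma_1x_1,\dots,\sigma_Nx_N]$ with orthonormal $x_i$. Only the $x_i$ with $\sigma_i>0$ are needed for the upper bound.

For real $|a|<1$, let $\gamma_a(\zeta)=(\zeta-a)/(1-a\zeta)$. Its inverse function is $\gamma_{-a}$. The identity

$$\|(I-aG)v\|^2-\|(G-aI)v\|^2=(1-a^2)(\|v\|^2-\|Gv\|^2)$$

shows that $\|\gamma_a(G)\|\le1$ for every real or complex contraction $G$. Direct calculation gives

$$(I-\delta G)^{-1}=\frac{I+\delta\gamma_\delta(G)}{1-\delta^2}.\tag{7}$$

In the symmetric case we also have

$$\gamma_\delta(t)=\tfrac12\big(\gamma_\rho(\zeta)+\gamma_\rho(1/\zeta)\big)\qquad\text{for }t=\tfrac12(\zeta+1/\zeta).\tag{8}$$

### 3.1 A Method with Fractional Iteration Counts

We need the geometric mean decomposition [8, 9]: every positive diagonal $q\times q$ matrix $\Lambda$ can be written as $Q_1RQ_2^T$, where $Q_1,Q_2$ are real orthogonal and $R$ is upper triangular with all diagonal entries equal to $(\det\Lambda)^{1/q}$.

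---
**Algorithm 1** Shared refinement for linear systems

1. Compute $s_i$ from (5), and let $j$ be the number of positive $s_i$. If $q=0$, set $j=0$ and go to Step 5.
2. Set $\Lambda=\operatorname{diag}(\rho^{s_1},\dots,\rho^{s_q})$, $D=(I-\Lambda^2)^{1/2}$, and $X=[x_1,\dots,x_j,0,\dots,0]\in\mathbb R^{p\times q}$.
3. Decompose $\Lambda=Q_1RQ_2^T$. Set $O=-Q_2Q_1^T$, $M=O\Lambda$, $L=(\rho I+M)(I+\rho M)^{-1}$, and $F=XD(I+\rho M)^{-1}$.
4. In the general case, solve $V=F+GVL$ and set $Y=(GV-\rho V)D$. In the symmetric case, solve $V=F+2GVL-VL^2$ and set $Y=\big(GV(I+\rho L)-V(L+\rho I)\big)D$.
5. Return the columns $\sigma_i(x_i+\delta Ye_i)/(1-\delta^2)$ for $i\le j$, and $\sigma_ix_i/(1-\delta^2)$ for $i>j$.
---

**Proposition 1** *In both cases, Algorithm 1 uses at most $q$ products with $G$ and has error at most $E_*$.*

*Proof.* Since $\det\Lambda=\rho^q$, the diagonal entries of $R$ equal $\rho$. Moreover $M=-Q_2RQ_2^T$, so $Q_2^TLQ_2$ is strictly upper triangular. Each column of $VQ_2$ is thus determined by the earlier columns and their products with $G$. Hence $q$ products yield both $V$ and $GV$.

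By (7), a column with $i>j$ has error at most $\delta\sigma_i/(1-\delta^2)$. Since $\Omega^2=j\theta^2+\sum_{i>j}\sigma_i^2$, it remains to prove

$$\sum_{i\le j}\sigma_i^2\|\gamma_\delta(G)x_i-Ye_i\|^2\le j\theta^2.\tag{9}$$

Consider the general case. Put $\Gamma=\gamma_\rho(G)$ and $Z=(I-\rho G)V$, so that $Y=\Gamma ZD$. Multiplying the equation for $V$ on the right by $I+\rho M$ gives

$$Z=XD+\Gamma ZO\Lambda.$$

Define $Z'=X\Lambda-\Gamma ZOD$. Because $\Lambda$ and $D$ are diagonal with $\Lambda^2+D^2=I$, we obtain

$$X=ZD+Z'\Lambda,\qquad\|Z\|_F^2+\|Z'\|_F^2=\|X\|_F^2+\|\Gamma ZO\|_F^2.$$

The second identity implies $\|Z'\|_F^2\le\|X\|_F^2=j$. The first implies $\Gamma X-Y=\Gamma Z'\Lambda$. As $\sigma_i\rho^{s_i}=\theta$ for $i\le j$, this proves (9).

In the symmetric case, apply the same calculation, with the present $\rho$, to the unitary matrix $\widehat G=G+\mathrm i(I-G^2)^{1/2}$. It proves (9) with $\gamma_\delta(G)$ replaced by $\gamma_\rho(\widehat G)$ and $Y$ replaced by

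$$\widehat Y=\sum_{l\ge0}(\widehat G^{l+1}-\rho\widehat G^l)FL^lD.$$

Taking real parts does not increase the error, and $\operatorname{Re}\gamma_\rho(\widehat G)=\gamma_\delta(G)$ by (8).

Let $T_l$ and $U_l$ be the Chebyshev polynomials of the first and second kind, with $U_{-1}=0$. Then $\operatorname{Re}\widehat G^l=T_l(G)$, and Step 4 computes $V=\sum_lU_l(G)FL^l$. The identities $T_{l+1}=tU_l-U_{l-1}$ and $T_l=U_l-tU_{l-1}$ now give $\operatorname{Re}\widehat Y=Y$. $\square$

### 3.2 What One Product Can Achieve

The hard matrices come from a function space. For $r\ge1$, let $\mathcal H_r$ be the real Hilbert space of series $f(\zeta)=\sum_{l\in\mathbb Z}f_l\zeta^l$ with square summable coefficients $f_l\in\mathbb R^r$ and norm

$$\|f\|^2=\frac1{2\pi}\int_0^{2\pi}\|f(e^{\mathrm i\phi})\|^2\frac{1-\rho^2}{|1-\rho e^{\mathrm i\phi}|^2}\,d\phi.$$

The constant functions $e_1,\dots,e_r$ are orthonormal. The substitution $\zeta\mapsto1/\zeta$ is an isometry, and its fixed points form the subspace $\mathcal H_r^{\rm ev}$ of *even* functions.

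In the general case, let $G_0$ be multiplication by $\zeta$ on $\mathcal H_r$. Its adjoint $G_0^T$ is multiplication by $1/\zeta$. In the symmetric case, let $G_0$ be multiplication by $t=(\zeta+1/\zeta)/2$ on $\mathcal H_r^{\rm ev}$.

Let $Cf$ be the sequence of coefficients of $\zeta,\zeta^2,\dots$ in

$$\frac{\sqrt{1-\rho^2}}{1-\rho/\zeta}\,f(\zeta).\tag{10}$$

On such sequences, let $S$ be the shift that deletes the first entry. Define the isometry $Jx=\sqrt{1-\rho^2}\,(x,\rho x,\rho^2x,\dots)$ for $x\in\mathbb R^r$.

**Lemma 1** *The map $C$ has the following properties.*

*i) It annihilates series without positive powers and maps Laurent polynomials to finitely supported sequences. Moreover, $C(f/\zeta)=SCf$ and $C(\gamma_\rho x)=Jx$.*

*ii) $\|Cf\|\le\|f\|$ for all $f$, and $\sqrt2\,\|Cf\|\le\|f\|$ for even $f$.*

*Proof.* To *i)*: Expand (10), and use $\gamma_\rho(\zeta)/(1-\rho/\zeta)=\zeta/(1-\rho\zeta)$.

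To *ii)*: The map from $f$ to the full coefficient sequence of (10) is a surjective isometry. Thus $\|Cf\|$ is the norm of the projection of $f$ onto the closed span $\mathcal P$ of the functions $(1-\rho/\zeta)\zeta^lx$, $l\ge1$. These contain no negative powers. The substitution $\zeta\mapsto1/\zeta$ therefore maps $\mathcal P$ onto a subspace of $\ker C=\mathcal P^\perp$. An even function has projections of equal norm onto these two orthogonal subspaces. $\square$

Call a subspace *reachable* if it is obtained from the constants by repeatedly adjoining $G_0v$ or $G_0^Tv$, with $v$ in the current subspace. At most $q$ steps of the first kind are allowed. Steps of the second kind are allowed only in the general case, at most $q$ times.

The next lemma is the core of both lower bounds. It shows that a product reduces a certain Gram determinant by at most the factor $\rho^2$, however it mixes the right-hand sides.

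**Lemma 2** *Let $r\ge N$, let $\mathcal K\subset\mathcal H_r$ be reachable, and put $\mathcal V=C\mathcal K$. Then $S\mathcal V\subset\mathcal V$ and*

$$\sum_{i=1}^N\sigma_i^2\operatorname{dist}(Je_i,\mathcal V)^2\ge\Omega^2.$$

*Proof.* The constants have image zero. Suppose that the image of the current subspace is invariant under $S$. Adjoining $v/\zeta$ adds $SCv$, which is already present. Adjoining $G_0v$ adds one vector, and $SC(G_0v)$ equals $Cv$ in the general case and $\frac12(I+S^2)Cv$ in the symmetric case. By induction, $\mathcal V$ is invariant and $\nu=\dim\mathcal V\le q$.

All sequences in $\mathcal V$ are finitely supported, so $S_0=S|_{\mathcal V}$ is nilpotent. Let $P_0:\mathcal V\to\mathbb R^r$ extract the first entry. Then

$$P_0^TP_0=I-S_0^TS_0,\qquad Q:=J^T|_{\mathcal V}=\sqrt{1-\rho^2}\,P_0(I-\rho S_0)^{-1}.$$

The matrix $H=I-QQ^T$ satisfies $x^THx=\operatorname{dist}(Jx,\mathcal V)^2$. Since $\det(I-\rho S_0)=1$,

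$$\begin{aligned}\det H=\det(I-Q^TQ)&=\det\big((I-\rho S_0)^T(I-\rho S_0)-(1-\rho^2)(I-S_0^TS_0)\big)\\&=\det\big((S_0-\rho I)^T(S_0-\rho I)\big)=\rho^{2\nu}.\end{aligned}$$

Also $0\preceq H\preceq I$ and $\operatorname{rank}(I-H)\le q$. The eigenvalues of $H$ can thus be written as $\rho^{2s_i}$, where $s_1\ge s_2\ge\dots\ge0$, $\sum_is_i=\nu\le q$, and $s_i=0$ for $i>q$.

For each $i$, the first $i$ diagonal entries of $H$ sum to at least the sum of its $i$ smallest eigenvalues. Summation by parts gives $\sum_i\sigma_i^2H_{ii}\ge\sum_i\sigma_i^2\rho^{2s_i}\ge\Omega^2$. $\square$

### 3.3 Lower Bounds for Arbitrary Methods

**Proposition 2** *In the symmetric case, let $p\ge3N+2q$. Every deterministic method has error at least $E_*$ for some symmetric $G$ with $\|G\|\le1$.*

*Proof.* We answer the queries from $G_0$ and then construct two matrices consistent with the answers.

*Answering the queries.* Take $r=N+q$. We maintain a linear isometry $\iota$ from a subspace $\mathcal L\subset\mathbb R^p$ into $\mathcal H_r^{\rm ev}$, starting with $\iota x_i=e_i$ for $i\le N$.

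If the $i$-th query lies outside $\mathcal L$, extend $\iota$ by mapping its normalized component orthogonal to $\mathcal L$ to $e_{N+i}$. This preserves the isometry because component $N+i$ has not been used. Let $v_i$ be the image of the query. If necessary, extend $\iota$ by one more dimension so that its range contains $G_0v_i$. Then answer $\iota^{-1}G_0v_i$.

At the end, $\dim\mathcal L\le N+2q$, and $\iota\mathcal L$ lies in a reachable space $\mathcal K$. Put $\mathcal V=C\mathcal K$.

*The undetermined part.* Define $(\mathcal Rf)(\zeta)=\gamma_\rho(\zeta)f(1/\zeta)$ on $\mathcal H_r$. This operator is an isometry with $\mathcal R^2=I$, so it is self-adjoint. By (8), its compression to $\mathcal H_r^{\rm ev}$ is $\gamma_\delta(G_0)$.

Let $\mathcal Z$ be spanned by the functions $w_i=(1-\delta t)v_i$ and $\mathcal Rw_i$. The orthogonal projector $P$ onto $\mathcal Z$ commutes with $\mathcal R$. From $(1+\rho^2)(1-\delta t)=(1-\rho\zeta)(1-\rho/\zeta)$ we get

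$$(1+\rho^2)\mathcal Rw_i=2tv_i-2\rho v_i-(1-\rho^2)v_i/\zeta.$$

Since $v_i,tv_i\in\mathcal K$ and $S\mathcal V\subset\mathcal V$, it follows that $C\mathcal Z\subset\mathcal V$. Lemma 1 yields

$$\|(I-P)e_i\|=\operatorname{dist}(\mathcal Re_i,\mathcal Z)\ge\operatorname{dist}(Je_i,\mathcal V).\tag{11}$$

*Two extensions.* The self-adjoint operators

$$\begin{bmatrix}\mathcal RP&\pm(I-P)\\\pm(I-P)&0\end{bmatrix}$$

on $\mathcal H_r\oplus\mathcal H_r$ have square $\operatorname{diag}(I,I-P)$, so they are contractions. Let $\Gamma_\pm$ be their compressions to $\mathcal H_r^{\rm ev}\oplus\mathcal H_r$, and identify $\mathcal H_r^{\rm ev}$ with the first summand. Then $G_\pm=\gamma_{-\delta}(\Gamma_\pm)$ are self-adjoint contractions.

We have $\Gamma_\pm w_i=\gamma_\delta(G_0)w_i$. By (7), $(I-\delta G_\pm)^{-1}w_i=v_i$, and hence $G_\pm v_i=G_0v_i$. The solutions $f_i^\pm=(I-\delta G_\pm)^{-1}e_i$ satisfy

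$$\|f_i^+-f_i^-\|=\frac{2\delta}{1-\delta^2}\|(I-P)e_i\|.\tag{12}$$

Because $p\ge3N+2q$, we can extend $\iota$ to an isometry on $\mathbb R^p$ whose range contains all $f_i^\pm$ with $i\le N$. The matrices $\iota^TG_\pm\iota$ are symmetric contractions that reproduce every answer. Their solution matrices have the columns $\sigma_i\iota^Tf_i^\pm$. By (11), (12), and Lemma 2, these two matrices are at least $2E_*$ apart. The method returns the same output for both. $\square$

For randomized methods the hard matrix must be drawn in advance.

**Proposition 3** *Let $p>p_0:=8N(N+2q)(q+1)^2$. There is a distribution of admissible matrices $G$ on which every randomized method has mean squared error at least $(1-p_0/p)E_*^2$ in the general case, and at least half of this in the symmetric case.*

*These matrices also satisfy $\|(I-\delta G)^{-1}x\|=\beta\|x\|$ for all $x\in\operatorname{span}\{x_1,\dots,x_N\}$. Here $\beta\le1/(1-\delta)$ depends only on $\delta$ and on the case.*

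*Proof.* *The distribution.* Let $f_*=(I-\delta G_0)^{-1}1\in\mathcal H_1$. Let $\mathcal D$ be spanned by $f_*$ and the scalar Laurent polynomials with powers between $-q$ and $q$, taking only even ones in the symmetric case. Then $\dim\mathcal D\le2q+2$.

Put $r=\lfloor p/\dim\mathcal D\rfloor\ge p/(2\dim\mathcal D)$. Let $\mathcal D^r\subset\mathcal H_r$ consist of the functions with all components in $\mathcal D$, and let $G_1$ be the compression of $G_0$ to $\mathcal D^r$. It acts componentwise, and $(I-\delta G_1)f_*e_i=e_i$.

Fix a subspace of $\mathbb R^p$ of dimension $r\dim\mathcal D$ that contains all $x_i$. We set $G=0$ on its orthogonal complement, so we may project all queries and outputs onto this subspace. Let $\iota$ be a uniformly random isometry from it onto $\mathcal D^r$, subject to $\iota x_i=e_i$ for $i\le N$. Set $G=\iota^TG_1\iota$.

The solution columns are $\sigma_i\iota^T(f_*e_i)$. This proves the last assertion, with $\beta=\|f_*\|$.

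*Revealing the isometry.* Fix the random choices of the method. We reveal $\iota$ on a growing subspace $\mathcal L$, initially the span of the $x_i$. By invariance of Haar measure, the unrevealed part is always a uniformly random isometry from $\mathcal L^\perp$ onto $(\iota\mathcal L)^\perp$. The process can therefore be generated from independent standard Gaussian vectors $\xi_1,\dots,\xi_{N+2q}\in\mathcal D^r$ as follows.

- If a query or output column lies outside $\mathcal L$, map its normalized new component to the normalized projection of the next $\xi_j$ onto $(\iota\mathcal L)^\perp$. This adjoins $\xi_j$ to $\iota\mathcal L$.
- If the image $G_1\iota v$ or $G_1^T\iota v$ of an answer lies outside $\iota\mathcal L$, draw the preimage of its normalized new component uniformly from the unit sphere of $\mathcal L^\perp$. This adjoins that image to $\iota\mathcal L$.

*Removing the random directions.* Expand the $\xi_j$ in an orthonormal basis of $\mathcal D$. Their coefficients are independent standard Gaussian vectors in $\mathbb R^r$. Let $\Xi$ be their span, with orthogonal projector $P_\Xi$, and put $\tau=\sum_{i\le N}\|P_\Xi e_i\|^2$. Rotational invariance gives

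$$\mathbb E\tau\le N(N+2q)\dim\mathcal D/r\le p_0/p.$$

Suppose $\tau<1$, and regard $\mathbb R^N$ as a coordinate subspace of $\mathbb R^r$. For $u\in\mathbb R^N$ and $\xi\in\Xi$ we have $\|u+\xi\|^2\ge(1-\tau)\|u\|^2$. Hence there is a linear map $\pi:\mathbb R^r\to\mathbb R^N$ that fixes $\mathbb R^N$, annihilates $\Xi$, and satisfies $\|\pi\|^2\le1/(1-\tau)$.

Applied pointwise to functions, $\pi$ commutes with $G_1$ and $G_1^T$ and annihilates every $\xi_j$. Induction over the process shows that $\pi\iota\mathcal L$ lies in a reachable space $\mathcal K\subset\mathcal H_N$. In this induction all powers of $\zeta$ stay between $-q$ and $q$, so the compressed operators act as $G_0$ and $G_0^T$.

The squared error is therefore at least

$$(1-\tau)\sum_{i=1}^N\sigma_i^2\operatorname{dist}(f_*e_i,\mathcal K)^2.$$

By (7), (8), and Lemma 1*i)*, $C(f_*e_i)$ equals $\frac{\delta}{1-\delta^2}Je_i$ in the general case and half of this in the symmetric case. Lemmas 1*ii)* and 2 bound the squared error below by $(1-\tau)E_*^2$ and $\frac12(1-\tau)E_*^2$, respectively. These bounds are trivial when $\tau\ge1$. Taking expectations completes the proof. $\square$

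## 4 Equality-Constrained Problems

In this section the bounds in (1) are absent. We first assume only the contraction condition (27) of [10], in the Euclidean norm:

$$\|I-\widetilde K^{-1}K\|\le\delta<1.\tag{13}$$

**Theorem 1** *Let $\rho=\delta$, let $\sigma_i$ be the singular values of $[\widetilde z_1,\dots,\widetilde z_N]$, and measure the error by $(\sum_k\|\hat z_k-z_k\|^2)^{1/2}$.*

*i) A deterministic method with budget $q$ has error at most $E_*$ whenever (13) holds.*

*ii) For all $N$, $q$, $\delta$, $\sigma_1\ge\dots\ge\sigma_N\ge0$, and $\epsilon>0$, there are reference matrices and vector data with these singular values such that every randomized method with budget $q$ has error at least $(1-\epsilon)E_*$ for some $(W,A)$ satisfying (13).*

*Proof.* To *i)*: By (4), $z_k=(I-\delta G)^{-1}\widetilde z_k$ with $\delta G=I-\widetilde K^{-1}K$. A product with $G$ takes one hot start and one product with each of $W$, $A$, and $A^T$. Apply Proposition 1.

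To *ii)*: Let $\eta>0$, $\delta'=\delta/(1+\eta)$, and $n=m=p$. Choose $B=[b_1,\dots,b_N]$ with the prescribed singular values. For $\|G\|\le1$, set

$$W=\widetilde W=\eta I,\quad\widetilde A=I,\quad A=I-\delta'G,\quad g_k=-\eta b_k,\quad c_k=-b_k.$$

Then $\widetilde z_k=(b_k,0)$ and $d_k=(I-\delta'G)^{-1}b_k$. The matrix

$$I-\widetilde K^{-1}K=\delta'\begin{bmatrix}G&0\\-\eta G&G^T\end{bmatrix}$$

has norm at most $\delta'(1+\eta)=\delta$. A method with budget $q$ can be simulated with $q$ products with each of $G$ and $G^T$. Apply Proposition 3 with $\delta'$ in place of $\delta$. Since $E_*$ is continuous in $\delta$, the claim follows for small $\eta$ and large $p$. $\square$

Suppose that the reference solutions are orthonormal and $q=sN$ for an integer $s\ge1$. Then $E_*=\sqrt N\delta^{s+1}/(1-\delta^2)$. Plain refinement from zero, run separately on each QP, has error at most $\sqrt N\delta^{s+1}/(1-\delta)$. Under (13) alone, Krylov acceleration, recycling, and randomization together can therefore improve this guarantee by no more than the factor $1+\delta$.

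When the constraint matrix is unchanged, symmetry permits a better rate. The lower bound then holds for every reference QP with enough degrees of freedom and for all gradients.

**Theorem 2** *Fix any reference matrices and gradients, and let $c_k=0$. Consider all matrices with $A=\widetilde A$ and $(1-\delta)\widetilde W\preceq W\preceq(1+\delta)\widetilde W$. Let $\rho=\delta/(1+\sqrt{1-\delta^2})$, let $\sigma_i$ be the singular values of $\widetilde W^{1/2}[\widetilde d_1,\dots,\widetilde d_N]$, and measure the error by $(\sum_k\|\widetilde W^{1/2}(\hat d_k-d_k)\|^2)^{1/2}$. Put $p=n-m$.*

*i) A deterministic method with budget $q$ always has error at most $E_*$. If $p\ge3N+2q$, no deterministic method with budget $q$ has a smaller worst-case error.*

*ii) If $p>p_0$, every randomized method with budget $q$ has worst-case error at least $\sqrt{(1-p_0/p)/2}\;E_*$.*

*Proof.* Let the columns of $Z$ span the null space of $\widetilde A$, with $Z^T\widetilde WZ=I$. Put $b_k=-Z^Tg_k$ and $\delta G=I-Z^TWZ$. Then $G$ is a symmetric contraction, $\widetilde d_k=Zb_k$, and $d_k=Z(I-\delta G)^{-1}b_k$. A product with $G$ costs one product with $W$.

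Conversely, every symmetric contraction $G$ arises from the admissible Hessian $W=\widetilde W-\delta\widetilde WZGZ^T\widetilde W$. A product with this Hessian costs one product with $G$. Projecting an output onto the range of $Z$ in the $\widetilde W$-inner product does not increase its error. The claims now follow from Propositions 1, 2, and 3. $\square$

With $\kappa=(1+\delta)/(1-\delta)$, this $\rho$ is the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Corollary 1** *In Theorem 2, let $\sigma_1=\dots=\sigma_N=1$, and suppose that*

$$s:=\frac{\log\big(\delta/((1-\delta^2)\varepsilon)\big)}{\log(1/\rho)}\ge1.$$

*Then $\lceil Ns\rceil$ products suffice to guarantee the error $\sqrt N\varepsilon$. Every deterministic method needs at least $\min\{\lceil Ns\rceil,(p-3N)/2\}$ products.*

*Proof.* Combine Theorem 2*i)* with (6) and its case of equality. $\square$

Forming the reduced Hessian takes $p$ products. For $p\ge6N$, a deterministic method must thus pay either the full price of $N$ separate solves, apart from rounding, or at least a quarter of the price of forming that matrix.

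## 5 Inequality-Constrained Problems

Algorithm 1 takes linear combinations of different QPs, which is not legitimate when their active sets differ. Fractional iteration counts can nevertheless be obtained with bounds. The last step computed for one QP is magnified and added to the starting point of the next. A backward pass then separates the two contributions without further products.

---
**Algorithm 2** Shared refinement with bounds, for $q\ge N$

1. Set $s=q/N$, $\omega=4\delta^{s-1}$, and $h_0=0$. If $\omega>\frac12$, return $\hat z_k=\Psi_k(\widetilde z_k)$ for all $k$.
2. For $k=1,\dots,N$, set $m_k=\lfloor ks\rfloor-\lfloor(k-1)s\rfloor$ and compute
$$v_k=\widetilde z_k+h_{k-1}/\omega,\qquad w_k=\Psi_k^{\,m_k-1}(v_k),\qquad h_k=\Psi_k(w_k)-w_k.$$
3. Set $\bar w_N=w_N$. For $k=N-1,\dots,1$, set $\bar w_k=w_k+\omega(v_{k+1}-\bar w_{k+1})$.
4. Return $\hat z_k=\Psi_k(\bar w_k)$ for all $k$.
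---

We assume that each $\Psi_k$ is defined everywhere and that, in one common norm or seminorm,

$$\|\Psi_k(z)-\Psi_k(z')\|\le\delta\|z-z'\|\quad\text{for all }z,z'.\tag{14}$$

This is stronger than the local condition in [10]. It holds, for example, for feasible QPs with the matrices of Theorem 2, in the seminorm $\|\widetilde W^{1/2}d\|$. In that case the primal part of $\Psi_k$ is an affine $\delta$-contraction followed by a projection.

**Theorem 3** *Let $N\ge1$, $q\ge0$, and $\delta\in(0,1)$.*

*i) If $q\ge N$ and (14) holds, Algorithm 2 has budget $q$, and*

$$\max_k\|\hat z_k-z_k\|\le12\,\delta^{1+q/N}\max_k\|z_k\|.$$

*ii) There are reference matrices, vector data, and a family of matrices $(W,A)$ with the following properties.*

- *The QPs have $c_k=0$ and common bounds. Their gradients depend affinely on $k$, with $\|g_k\|\le1$.*
- *Condition (14) holds in the Euclidean norm, and $\|z_k\|\le2$. Every solution satisfies strict complementarity and has linearly independent active constraint gradients.*
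- *For every randomized method with budget $q$, some member of the family gives*

$$\Big(\frac1N\sum_k\mathbb E\|\hat d_k-d_k\|^2\Big)^{1/2}\ge\frac{\delta^{1+q/N}}{6\,(3+q/N)\,N^{3/2}}.$$

*Proof.* Write $s=q/N$.

To *i)*: Let $\bar r=\max_k\|z_k\|$, so that $\|\widetilde z_k-z_k\|\le\delta\bar r$. If $\omega>\frac12$, the algorithm uses $N$ products and has error at most $\delta^2\bar r\le8\delta^{s+1}\bar r$.

Now let $\omega\le\frac12$. Step 2 multiplies the $m_k\ge1$ iterates from $v_k$ to $w_k$ by $K$, for a total of $q$ products. Every $\bar w_k$ is a linear combination of these iterates, so Step 4 is free.

Put $\alpha_k=ks-\lfloor ks\rfloor\in[0,1)$, so that $m_k=s+\alpha_{k-1}-\alpha_k$. We claim that $\|h_k\|\le4\delta^{s-\alpha_k}\bar r$. This is clear for $k=0$. If it holds for $k-1$, then

$$\|v_k-z_k\|\le(\delta+\delta^{1-\alpha_{k-1}})\bar r\le2\delta^{1-\alpha_{k-1}}\bar r,\qquad\|w_k-z_k\|\le2\delta^{s-\alpha_k}\bar r.$$

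The claim for $k$ follows from $\|h_k\|\le(1+\delta)\|w_k-z_k\|$.

Since $\alpha_N=0$, we have $\|\bar w_N-z_N\|\le2\delta^s\bar r$. For $k<N$, Step 3 can be written as $\bar w_k=\Psi_k(w_k)+\omega(\widetilde z_{k+1}-\bar w_{k+1})$. Consequently,

$$\|\bar w_k-z_k\|\le2\delta^s\bar r+\omega\delta\bar r+\omega\|\bar w_{k+1}-z_{k+1}\|\le6\delta^s\bar r+\tfrac12\|\bar w_{k+1}-z_{k+1}\|.$$

Backward induction gives $\|\bar w_k-z_k\|\le12\delta^s\bar r$. Step 4 gains one more factor $\delta$.

To *ii)*: Put $\eta=1/(s+2)$ and $\delta'=(1-\eta)\delta$. Fix $X\in\mathbb R^{p\times N}$ with orthonormal columns. Define $a_k\in\mathbb R^N$ by $a_k^{(i)}=(k-i+\frac12)N^{-3/2}$, so that $\|a_k\|\le1$. With $d=(u,y)\in\mathbb R^N\times\mathbb R^p$, consider

$$\min_{u,y}\ \tfrac12\|u\|^2+\tfrac\eta2\|y\|^2-a_k^Tu\quad\text{s.t.}\quad(I-\delta'G)y=\eta Xu,\quad u\ge0,\tag{15}$$

where $\|G\|\le1$. The reference QP has $G=0$.

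The reference QP is feasible for all vector data, and $z^+=\Psi_k(z)$ is characterized by

$$u^+=(a_k+\eta X^T\lambda^+)_+,\qquad y^+=\eta Xu^++\delta'Gy,\qquad\lambda^+=-\eta y^++\delta'G^T\lambda.\tag{16}$$

Subtracting these equations for two inputs gives $\|\Delta z^+\|\le\eta\|\Delta z^+\|+\delta'\|\Delta z\|$. This is (14).

Let $\beta$ be the constant of Proposition 3 for $\delta'$ in the general case. Since $1-\delta'\ge\eta$, we have $\eta\beta\le1$. Define

$$u_k=\frac{(a_k)_+}{1+\eta^3\beta^2},\qquad B=\eta X[u_1,\dots,u_N].$$

The matrix with columns $(a_k)_+$ is triangular with diagonal entries $\frac12N^{-3/2}$. Thus $B$ has the same range as $X$, and its singular values satisfy

$$(\sigma_1\cdots\sigma_N)^{1/N}\ge\frac{\eta}{2(1+\eta)N^{3/2}}=\frac1{2(s+3)N^{3/2}}.\tag{17}$$

Take the matrices $G$ that Proposition 3 provides for $B$ and $\delta'$. For each of them, eliminating $y$ in (15) leaves the objective $\frac12(1+\eta^3\beta^2)\|u\|^2-a_k^Tu$. Its minimizer over $u\ge0$ is $u_k$, and so

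$$[y_1,\dots,y_N]=(I-\delta'G)^{-1}B.$$

Strict complementarity holds because $a_k$ has no zero entry. The active gradients are independent because $I-\delta'G$ is nonsingular. Moreover, $\lambda_k=-\eta(I-\delta'G^T)^{-1}y_k$ and $\eta\|(I-\delta'G)^{-1}\|\le1$. Hence $\|\lambda_k\|\le\|y_k\|\le\|u_k\|\le1$, which gives $\|z_k\|\le2$.

A method for (15) yields a method for the linear problem with the fixed matrix $B$. By Proposition 3, (6), and (17), its root mean square error per QP is, for some $G$, at least

$$\sqrt{1-p_0/p}\ \frac{(1-\eta)^{s+1}\delta^{s+1}}{2(s+3)N^{3/2}}.$$

Finally, $(1-\eta)^{s+1}\ge\exp(-1)>\frac13$, so the claim holds for large $p$. $\square$

The $N$ bounds in (15) are responsible for its cost. If they are deleted, the estimate following (16) gives (13), and the reference solutions span a space of dimension at most two. For $q\ge2$, Theorem 1 then reduces the error in proportion to $\delta^{1+q/2}$.

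Consequently, for fixed $N$ and $\delta$ and as $\varepsilon\to0$, collinear data without bounds need at most $(2+o(1))\log(1/\varepsilon)/\log(1/\delta)$ products. With bounds, the worst case over all dimensions is $(N+o(1))\log(1/\varepsilon)/\log(1/\delta)$. Algorithm 1 of [10] attains the latter count without sharing anything.

## 6 Conclusions

For the two equality-constrained classes studied here, the worst-case value of sharing products is given by formula (3). Sharing can exploit the decay of the singular values of the reference solutions, and it can avoid the rounding of iteration counts. With bounds and global contraction, the second gain survives, but low-dimensional vector data no longer guarantee the first. Under this assumption alone, the refinement method of [10] has the optimal leading constant in its product count.

These are worst-case results in exact arithmetic. They do not exclude gains from clustered spectra, or from budgets comparable to the dimension. Both of our algorithms process the QPs as a batch, and we have not studied their numerical stability. The lower bounds apply equally when the QPs arrive one at a time.

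Three gaps remain: the factor $\sqrt2$ for randomized methods in Theorem 2, the smallest dimension in which the randomized bounds hold, and the polynomial factor for collinear data in Theorem 3.

## References

[1] N.I. Achieser. *Theory of Approximation.* Ungar, New York, 1956.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Proceedings of COLT*, 2020.

[3] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In *Proceedings of FOCS*, 2023.

[5] A.W. Chou. On the optimality of Krylov information. *Journal of Complexity*, 3:26–40, 1987.

[6] T.M. Cover and J.A. Thomas. *Elements of Information Theory.* Wiley, second edition, 2006.

[7] M. Dereziński, E.N. Epperly, and R.A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

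[8] A. Horn. On the eigenvalues of a matrix with prescribed singular values. *Proceedings of the American Mathematical Society*, 5:4–7, 1954.

[9] Y. Jiang, W.W. Hager, and J. Li. The geometric mean decomposition. *Linear Algebra and its Applications*, 396:373–384, 2005.

[10] T.C. Johnson, C. Kirches, and A. Wächter. An active-set quadratic programming method based on sequential hot-starts. Manuscript, October 7, 2013.

[11] M.G. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I. *Matematicheskii Sbornik*, 20:431–495, 1947.

[12] A.S. Nemirovsky. On optimality of Krylov's information when solving linear operator equations. *Journal of Complexity*, 7:121–130, 1991.

[13] D.P. O'Leary. The block conjugate gradient algorithm and related methods. *Linear Algebra and its Applications*, 29:293–322, 1980.

[14] M. Robbé and M. Sadkane. Exact and inexact breakdowns in the block GMRES method. *Linear Algebra and its Applications*, 419:265–285, 2006.

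[15] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[16] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proceedings of STOC*, 2018.

[17] K.M. Soodhalter, E. de Sturler, and M.E. Kilmer. A survey of subspace recycling iterative methods. *GAMM-Mitteilungen*, 43(4), 2020.

[18] B. Sz.-Nagy and C. Foias. *Harmonic Analysis of Operators on Hilbert Space.* North-Holland, Amsterdam, 1970.

[19] J.F. Traub and H. Woźniakowski. On the optimal solution of large linear systems. *Journal of the ACM*, 31:545–559, 1984.
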